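\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sub}{\subseteq}
\newcommand{\Interval}{\mathrm{Interval}}
\newcommand{\Dominance}{\mathrm{Dominance}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Electing a committee without scores:\\ the price of bounded cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to find the best committee that meets given quotas when committees can be compared but have no scores. The order over committees is assumed to satisfy the cancellation axiom of length $t$. The shortest of these axioms already implies responsiveness, and all of them together say that the order comes from scores. We show that with $m$ candidates and $3\leq t\leq m$, the worst-case randomised number of comparisons is $2^{m/t}$, up to polylogarithmic factors in $t$ in the exponent and a polynomial factor in $m$. The lower bound holds for linear orders, on purpose-built interval constraints under which every weakly separable rule is computed by one minimum cut. For every fixed $t$, the problem needs $2^{\Omega(m)}$ comparisons even if the linear relaxation of the constraints is exact, and with an exact relaxation it is also $\NP$-hard for a polynomial time computable order. Thus no fixed number of cancellation axioms can take the place of scores.
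\end{abstract}

\section{Introduction}

Social choice has long preferred rankings to numbers. A ballot tells us that a voter likes $a$ more than $b$, and it is considered bad manners to ask by how much. As long as the alternatives are few this costs us nothing computationally, since we can find the best one by looking at them all.

Committees are too numerous for that. If a parliament must meet quotas on gender, region and language, there may be exponentially many acceptable committees, and we need some structure to search among them. A weakly separable rule, which gives each candidate a score and each committee the sum of its members' scores, supplies this structure: the objective is linear, so flows, cuts and linear programming are at our disposal. A rule such as the single transferable vote supplies no such numbers. \citet{Ianovski2019} therefore proposed to work with an order over committees, accessed by pairwise comparisons, and to assume only that it is responsive, meaning that adding the same candidates to two committees of equal size does not reverse their ranking. He showed that for disjoint labels and tree-like dominance constraints, this is enough to find the best committee in polynomial time.

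One would like this to be an instance of a general principle: constraints which are easy with scores should be easy with a responsive order. If responsiveness is too weak for that, there is a classical sequence of stronger conditions to fall back on, the cancellation axioms, which lead step by step from responsiveness to scores. In this paper we show that the principle is false, that it stays false at every fixed step of the sequence, and we measure how much each step helps.

\subsection{Related work}

Committee elections with interval constraints were studied by \citet{Bredereck2018} and \citet{Celis2018}, in both cases with a numerical objective. Our model is that of \citet{Ianovski2019}, who added dominance constraints and the comparison oracle. His hardness results hold already for weakly separable rules, so they do not tell us whether anything is lost by giving up scores.

The cancellation axioms come from the theory of comparative probability. \citet{Kraft1959} constructed a responsive order that has no scores, and showed that scores exist exactly when cancellation holds at every length; see also \citet{Scott1964}. Later work, such as \citet{Fishburn1996}, asks which lengths are needed for scores to exist. We ask instead which lengths are needed in order to optimise.

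Closest to our question is the work of \citet{CohenAddad2025}. Building on \citet{Kane2017}, they show that if the order is induced by \emph{unknown} scores, then $O(m^2\log^2 m)$ comparisons suffice to find the best member of any family of subsets of $m$ elements. So as far as comparisons go it is not necessary to know the scores, and our lower bound shows how much it matters that they exist. Our upper bound is their argument, with attention paid to the length of the inferences. \citet{Lee2008} prove exponential lower bounds for nonlinear objectives over families that admit linear optimisation, but their objectives need not be responsive.

\subsection{Our contribution}

Our main result (Theorem~\ref{thm:main}) is that for $t\geq3$ and $m\geq t\log^ct$, where $c$ is an absolute constant, finding the best committee under a linear order with cancellation of length $t$ can require $2^{m/(t\log^ct)}$ comparisons. This happens under interval constraints for which every weakly separable rule is computed by a minimum cut. The bound is unconditional and applies to randomised algorithms. At the cost of a factor $t^2$ in the exponent, the constraints can be made to have an exact linear relaxation. For fixed $t$ we also prove $\NP$-hardness with an exact relaxation and an explicit order (Theorem~\ref{thm:np}).

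The lower bound is nearly tight: for $3\leq t\leq m$ and any constraints, $O(m^3t^{4m/t})$ comparisons suffice, if running time is not counted (Theorem~\ref{thm:upper}). In particular, cancellation of length linear in $m$ guarantees a polynomial number of comparisons, and cancellation of length $m/\log^{c+2}m$ does not.

\section{Preliminaries}

\subsection{Acceptable committees}

An \emph{instance} consists of a set $C$ of $m$ candidates, a committee size $k$, a list of \emph{labels} $\lambda\sub C$, and a list of constraints of the following forms:
\begin{itemize}
\item $\Interval(p,q,\lambda)$: the committee $X$ must satisfy $p\leq|X\cap\lambda|\leq q$.
\item $\Dominance(\lambda,\lambda')$: it must satisfy $|X\cap\lambda|\geq|X\cap\lambda'|$.
\end{itemize}
A set of size $k$ that meets the constraints is an \emph{acceptable committee}, and we assume that one exists. Our lower bounds use interval constraints only, and our upper bound allows any constraints.

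We write $\one_X$ for the indicator vector of $X$. The constraints and the size requirement are linear conditions on $\one_X$, and the points of $[0,1]^C$ that satisfy them form the \emph{relaxation}. It is \emph{exact} if it is the convex hull of the indicator vectors of the acceptable committees. In that case any weakly separable rule can be computed by linear programming.

\begin{definition}
In the \emph{constrained winner election} problem we are given an instance and an oracle for a weak order $\succeq$ on $2^C$, and must output an acceptable committee that is at least as good as all other acceptable committees. A \emph{comparison} is a query ``is $X\succeq Y$?'', for arbitrary $X,Y\sub C$. A randomised algorithm \emph{solves} an instance for a class of orders if it succeeds with probability at least $2/3$ on each order in the class.
\end{definition}

The voters enter the problem only through $\succeq$. Logarithms are to base two.

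\subsection{Ordering the committees}

\begin{definition}
A weak order on $2^C$ satisfies \emph{$t$-cancellation} if, whenever
$$\one_{X_1}+\dots+\one_{X_t}=\one_{Y_1}+\dots+\one_{Y_t}$$
and $X_i\succeq Y_i$ for all $i$, we have $X_i\sim Y_i$ for all $i$. Pairs may be repeated, and repetitions count towards $t$.
\end{definition}

Since we can pad with pairs of empty sets, $t$-cancellation implies cancellation of every smaller length.

\begin{example}
An order satisfies 2-cancellation exactly when the comparison of $X$ with $Y$ depends only on $\one_X-\one_Y$. Equivalently, for $Z$ disjoint from $X$ and $Y$,
$$X\succeq Y\iff X\cup Z\succeq Y\cup Z.$$
The fixed-cardinality responsiveness used by \citet{Ianovski2019} is the left-to-right implication for $|X|=|Y|$. All of our lower bounds therefore apply to his model.

Weakly separable rules satisfy $t$-cancellation for all $t$. The order of \citet{Kraft1959} satisfies 2-cancellation, but contains the comparisons $\set{d}\succ\set{a,c}$, $\set{b,c}\succ\set{a,d}$, $\set{a,e}\succ\set{c,d}$ and $\set{a,c,d}\succ\set{b,e}$, which violate 4-cancellation.
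\end{example}

We will build orders by repeated tie-breaking. Call a vector \emph{ternary} if its entries lie in $\set{-1,0,1}$. The point of the next definition is that a tie-breaker only has to look linear on the ternary vectors that are still tied. It is a variant of the Freiman homomorphisms of additive combinatorics.

\begin{definition}
Let $t\geq3$, and let $T$ be a set of ternary vectors with $0\in T=-T$. A function $g:T\to\RR$ is \emph{$t$-additive} if $\sum_ig(z_i)=0$ whenever $z_1,\dots,z_t\in T$ sum to zero.

A \emph{list of criteria} is a sequence $g_1,\dots,g_r$ in which $g_j$ is a $t$-additive function on $T_{j-1}$, where $T_0=\set{-1,0,1}^C$ and $T_j=\set{z\in T_{j-1}:g_j(z)=0}$. The vectors of $T_r$ are \emph{tied}. We put $X\succeq Y$ if $z=\one_X-\one_Y$ is tied, or if the first nonzero value $g_j(z)$ is positive.
\end{definition}

Linear functions are $t$-additive on any domain. Every $t$-additive function has $g(0)=0$ and $g(-z)=-g(z)$, so each $T_j$ is again symmetric and contains $0$.

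\begin{lemma}\label{lem:criteria}
A list of criteria defines a weak order that satisfies $t$-cancellation. If the list ends with the $m$ coordinate functions, the order is linear.
\end{lemma}
\begin{proof}
The relation is complete because the criteria are odd. Suppose $X_i\succeq Y_i$ for $i\leq t$, and the vectors $z_i=\one_{X_i}-\one_{Y_i}$ sum to zero. If they are not all tied, let $g_j$ be the first criterion that is nonzero on one of them. Then all $z_i$ lie in $T_{j-1}$, all $g_j(z_i)$ are nonnegative, and one is positive, contradicting $t$-additivity. This proves cancellation. Applied to three pairs, it rules out $X\succeq Y\succeq Z\succ X$, which gives transitivity. Finally, only the zero vector is tied by all the coordinate functions.
\end{proof}

\section{Easy scores and independent sets}

Our first result is that even the most convenient constraints, from the point of view of a weakly separable rule, can be intractable for an order.

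\begin{theorem}\label{thm:np}
Fix $t\geq3$. The constrained winner election problem is $\NP$-hard on instances with interval constraints and an exact relaxation, for a linear order that satisfies $t$-cancellation and is computable in polynomial time from the instance.
\end{theorem}

This follows from a general reduction, which we will need again later.

\begin{proposition}\label{prop:reduction}
Let $t\geq3$ and let $G$ be a graph with $N$ vertices and edges in total. In time polynomial in $N$ and $t$ we can construct a \emph{small} instance with $N\log^{O(1)}t$ candidates and a \emph{large} instance with $Nt^2\log^{O(1)}t$ candidates. Each has polynomially many interval constraints in its number of candidates, a distinguished candidate for every vertex of $G$, and a polynomial time computable list of criteria, such that:
\begin{enumerate}
\item For any scores, an optimal acceptable committee can be found by one minimum cut. The large instance has an exact relaxation.
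\item For each independent set $I$ there is an acceptable committee $X_I$ whose distinguished members are the vertices of $I$. Under the criteria, these committees are tied with each other, and strictly better than all other acceptable committees.
\item The restriction of a tied vector to the distinguished candidates has the form $\one_S-\one_{S'}$, where $S$ and $S'$ are disjoint independent sets.
\end{enumerate}
\end{proposition}

We will place a gadget on every edge of $G$. Its states satisfy a linear relation, which forces scores to favour agreement between the two ends of the edge. The relation will be too long for $t$-cancellation to notice.

Let $s$ be the least integer with $2^s>2t$. Take a set $P$ of points arranged in levels $0,\dots,s$, with 32 points on each level. A point $p$ on level $j$ has weight $\kappa_p=2^j$. For a vector such as $\kappa$ we write $\kappa(H)=\sum_{p\in H}\kappa_p$. Let $H_0$ contain 16 points from each level, let $R=\kappa(H_0)=\kappa(P)/2$, and let
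$$\CH=\set{H\sub P:\kappa(H)=R,\ |H\triangle H_0|\leq9}.$$
The gadget has $O(s^9)$ Boolean variables: $u_*$, and $u_H,u'_H$ for each $H\in\CH$. Its \emph{states} are the following vectors.
\[
\begin{array}{l|ccc}
 & u_* & u_H & u'_H\\\hline
O&0&0&0\\
A&1&1&0\\
A'&1&0&1\\
D_p\ \ (p\in P)&1&[p\in H]&[p\in H]
\end{array}
\]
Here a bracket is 1 if the statement in it holds and 0 otherwise. Checking each column gives
\begin{equation}\label{eq:relation}
R\,(A+A')=\sum_{p\in P}\kappa_pD_p.
\end{equation}
The \emph{type} of a state is the pair $(u_{H_0},u'_{H_0})$. Thus $A$ is the only state of type $(1,0)$, and $A'$ is the only state of type $(0,1)$. The states $D_p$ with $p\in H_0$ have type $(1,1)$, and the rest have type $(0,0)$.

\begin{lemma}\label{lem:gadget}
Up to scaling, \eqref{eq:relation} is the only linear relation among the nonzero states. Every ternary vector in the span of the states has a unique representation $\alpha A+\alpha'A'+\sum_p\delta_pD_p$ with all $\delta_p\in\set{-2,\dots,2}$. Each $\delta_p$ is a $t$-additive function on these ternary vectors.
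\end{lemma}
\begin{proof}
Consider any real representation of a vector in the span. Its entries are
\begin{equation}\label{eq:entries}
u_*=\alpha+\alpha'+\delta(P),\qquad u_H=\alpha+\delta(H),\qquad u'_H=\alpha'+\delta(H).
\end{equation}
Each of the following quantities is a difference $u_H-u_{H'}$ with $H,H'\in\CH$:
\begin{itemize}
\item[(a)] $\delta(Q)-\delta(Q')$, where $Q\sub P\setminus H_0$, $Q'\sub H_0$, $\kappa(Q)=\kappa(Q')$ and $|Q|+|Q'|\leq9$;
\item[(b)] $\delta_p-\delta_q$, where $p$ and $q$ are on the same level.
\end{itemize}
For (a), compare $(H_0\setminus Q')\cup Q$ with $H_0$. This covers (b) when exactly one of $p,q$ is in $H_0$. Otherwise pick a point $o$ of that level on the other side of $H_0$, and compare $H_0\triangle\set{o,p}$ with $H_0\triangle\set{o,q}$.

If the vector is zero, then $\delta$ is constant on levels by (b). By (a), with two points of level $j$ against one of level $j+1$, it doubles from each level to the next. So $\delta=\mu\kappa$ and $\alpha=\alpha'=-\mu R$ for some $\mu$, which is the first claim.

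If the vector is ternary, the quantities in (a) and (b) are integers in $[-2,2]$. By (b), $\delta$ takes at most three values on each level. Hence six points of level $j$ inside $H_0$ share a value $\mu_j$, and six outside share a value $\nu_j$. By (a), $\nu_j-\mu_j$ is an integer, and so is $2\nu_j-\mu_{j+1}$ for $j<s$. Using (a) with three points against three, and with six against three, we get
$$|3(\nu_j-\mu_j)|\leq2,\qquad|3(2\nu_j-\mu_{j+1})|\leq2.$$
Both integers therefore vanish, and $\mu_j=2^j\mu_0$. Use \eqref{eq:relation} to replace $\delta$ by $\delta-\mu_0\kappa$. Now $\delta$ has a zero on every level, so by (b) its entries lie in $\set{-2,\dots,2}$.

Finally, take $t$ ternary vectors of the span that sum to zero, each with such a representation. The sum of their $\delta$'s is $\mu\kappa$ for some $\mu$. Level $0$ shows that $\mu$ is an integer, and level $s$ shows that $|\mu|2^s\leq2t$. Hence $\mu=0$. The same argument applied to the difference of two representations gives uniqueness.
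\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
Introduce a Boolean variable $b_v$ for each vertex $v$. For each edge $vw$ take a copy of the gadget, identifying $u_{H_0}$ with $b_v$ and $u'_{H_0}$ with $b_w$. An assignment to all the variables is \emph{valid} if every gadget is in one of its states.

Represent each variable by $K$ yes-candidates and $K$ no-candidates. Impose $\Interval(1,1,\lambda)$ on every pair $\lambda$ consisting of a yes-candidate and a no-candidate of the same variable, and let $k$ be half the number of candidates. Even in the relaxation, the yes-candidates of a variable then share a value $x$ and its no-candidates have value $1-x$. We read each variable off its first yes-candidate, and distinguish these candidates for the variables $b_v$. A linear equation or inequality in the variables, with an integer right-hand side and integer coefficients of absolute value at most $K$, is now an interval constraint: a coefficient $a>0$ puts $a$ yes-candidates into the label, and a coefficient $-a$ puts in $a$ no-candidates.

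For the small instance take $K=1$. List the variables of a gadget in some order. For every binary string that is not a prefix of a state, but all of whose proper prefixes are, require that at least one candidate contradicting it be elected. This takes $O(s^{10})$ constraints per gadget, and the acceptable committees correspond exactly to the valid assignments.

For the large instance we require each gadget to lie in the convex hull of its states. To write this down, normalise representations so that $\delta$ vanishes at a fixed point of level $0$. Going up one level at a time with (a) and (b), we express each $\delta_p$ as an integer linear form in the variables. If the coefficients on one level have absolute sum at most $M$, those on the next have absolute sum at most $2M+4$. So the sum is $O(2^j)$ on level $j$, and it is $O(t)$ for $\alpha=u_{H_0}-\delta(H_0)$ and $\alpha'=u'_{H_0}-\delta(H_0)$. With these forms substituted, the equations \eqref{eq:entries} define the span. The other representations of the same vector are $(\alpha+\mu R,\alpha'+\mu R,\delta-\mu\kappa)$, and one of them is nonnegative if and only if
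$$\kappa_p\alpha+R\delta_p\geq0\quad\text{and}\quad\kappa_p\alpha'+R\delta_p\geq0\qquad\text{for all }p.$$
Adding $u_*\leq1$ gives the convex hull. All coefficients are $O(t^2)$, so $K=O(t^2)$ suffices. The only Boolean points of the hull are the states, so again acceptable committees correspond to valid assignments.

Let us verify the three claims.

\emph{Claim 1.} The score of an acceptable committee is an affine function of the variables. For an edge $vw$, let $f(b_v,b_w)$ be the largest contribution of the remaining variables of its gadget, over states of type $(b_v,b_w)$. By \eqref{eq:relation}, $A+A'$ is an average of states of type $(1,1)$ plus an average of states of type $(0,0)$. Therefore
$$f(1,0)+f(0,1)\leq f(1,1)+f(0,0).$$
We are thus maximising a quadratic polynomial in the Boolean variables $b_v$ in which every product $b_vb_w$ has a nonnegative coefficient. Such a problem is a minimum cut \citep{Picard1975}.

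For exactness we use standard threshold rounding. Take a point of the relaxation of the large instance, and write each gadget as the mean of a distribution over its states. Use \eqref{eq:relation} to move equal probability from $A$ and $A'$ to the $D_p$, until one of $A,A'$ has probability zero. There is only one distribution on types with marginals $b_v,b_w$ that avoids one of $(1,0)$ and $(0,1)$, namely that of $([b_v>\theta],[b_w>\theta])$ for $\theta$ uniform in $[0,1]$. Draw one $\theta$ for the whole graph, round every $b_v$ with it, and draw the state of each gadget from its distribution conditioned on the resulting type. This is a random valid assignment whose mean is the given point.

\emph{Claim 2.} The list of criteria begins with linear functions whose vanishing says that each gadget's part of the vector lies in the span of its states. It continues with $-\delta_p$, for every gadget and every $p$, in any order. By Lemma~\ref{lem:gadget} this is a list of criteria. The $\delta_p$ are computed by linear algebra, trying five values at one point of level $0$.

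Let $X_I$ be the committee with $b=\one_I$ whose gadgets are all in states $O$, $A$ or $A'$. Every other acceptable committee $X$ uses some $D_p$. The linear criteria vanish on all differences of acceptable committees. On $\one_{X_I}-\one_{X_J}$ every $\delta_p$ is zero. On $\one_{X_I}-\one_X$ every $-\delta_p$ is 0 or 1, and at least one is 1.

\emph{Claim 3.} On the gadget of an edge $vw$, a tied vector equals $b_vA+b_wA'$. Its entry $u_*=b_v+b_w$ is ternary, so $b_v$ and $b_w$ are neither both $1$ nor both $-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Given a graph, take the large instance. Append to its criteria the function $\sum_vb_v$, and then the coordinate functions. By Lemma~\ref{lem:criteria} the order is linear and satisfies $t$-cancellation. The best acceptable committee is $X_I$ for a maximum independent set $I$.
\end{proof}

\section{Hidden committees and expander codes}

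We now come to the main theorem, which needs no complexity assumption.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that for all $t\geq3$ and $m\geq t\log^ct$ there is an instance with $m$ candidates and polynomially many interval constraints with the following properties:
\begin{enumerate}
\item For any scores, an optimal acceptable committee can be found by one minimum cut.
\item Every randomised algorithm that solves the instance for linear orders satisfying $t$-cancellation makes at least $2^{m/(t\log^ct)}$ comparisons in the worst case.
\end{enumerate}
For $m\geq t^3\log^ct$ the relaxation can also be made exact, with the lower bound $2^{m/(t^3\log^ct)}$.
\end{theorem}

By the previous section we can force an algorithm to choose among the maximum independent sets of a graph. We want a graph with many of these, any one of which can be promoted to the top without disturbing other comparisons. For a graph $G$, let $W_G$ be the real span of the vectors $\one_I-\one_J$, where $I,J$ are maximum independent sets. Let $T_G$ be the set of vectors in $W_G$ of the form $\one_S-\one_{S'}$, where $S,S'$ are disjoint independent sets.

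\begin{proposition}\label{prop:graph}
For every $t\geq3$ and every $d$ above an absolute constant, there is a graph $G$ with at most $dt\log^{O(1)}t$ vertices and edges, and exactly $2^d$ maximum independent sets. Each of these sets $I$ has a $t$-additive function $g_I$ on $T_G$, such that:
\begin{enumerate}
\item $g_I(\one_I-\one_J)=1$ for every maximum independent set $J\neq I$.
\item For each $z\in T_G$, at most two sets $I$ have $g_I(z)\neq0$.
\end{enumerate}
\end{proposition}

We prove this in three steps. First we choose a code and a collection of hash functions. Then we turn them into a graph whose maximum independent sets are the codewords. Finally we show that every vector of $T_G$ describes a pair of approximate codewords, from which $g_I$ can be read off.

\begin{proof}
\emph{Step 1: the code.} We use the expander codes of \citet{Sipser1996}. They rest on the following standard property of random regular bipartite multigraphs. There is a constant $\gamma\in(0,1/2)$ such that, for every large even $n$, some multigraph with $n$ left vertices of degree 8 and $n/2$ right vertices of degree 16 gives every set of $w\leq\gamma n$ left vertices at least $6w$ neighbours. At least $4w$ of these neighbours receive exactly one edge from the set. Reading left vertices as bits and right vertices as parity checks, we obtain:
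\begin{equation}\label{eq:expansion}
\text{a word of weight $w\leq\gamma n$ violates at least $w$ checks.}
\end{equation}
In particular every bit occurs in a check, and nonzero codewords have weight above $\gamma n$.

Let $L$ be the least integer with $L\geq1/\gamma$ and $(1-\gamma)^L\leq1/(400tL)$, and put $n=8tLd$. Then
$$L=O(\log t),\qquad2^L\geq400tL,\qquad\gamma n\geq24d.$$
The code has dimension at least $n/2$. Add checks that set single bits to zero until the dimension is exactly $d$. There are now at most $2n$ checks, and \eqref{eq:expansion} still holds.

Call a word \emph{plausible} if it violates at most $d$ checks. Counting the sets of violated checks, the number of plausible words is at most
$$2^d(2en/d)^d=(32etL)^d\leq2^{Ld}.$$
A word is \emph{close} to a codeword $x$ if they differ in at most $d$ bits. By \eqref{eq:expansion}, a plausible word that is not close to $x$ differs from it in more than $\gamma n$ bits. No word is close to two codewords.

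We make two kinds of random choices, all independent and uniform. First, each check is given $L$ random bit positions, its \emph{anchors}. Second, fix a prime $\pi$ between $2^{L+1}$ and $2^{L+2}$, and choose $2n$ \emph{hashes}. A hash consists of a \emph{window} of $L$ random bit positions and a random residue $\beta$ modulo $\pi$. It reads the window of a word as a binary number $a$, and outputs $\beta^a\bmod\pi$ (with $0^0=1$). This is the powering idea of \citet{Alon1992}. Each hash is computed, using $L$ modular multiplications, by a circuit of $O(L^3)$ gates with at most two inputs each.

We claim that each of the following fails with probability at most $1/4$, so that we can fix choices for which all three hold.
\begin{itemize}
\item[(R1)] For every nonzero codeword, at most $d$ checks have no anchor in its support.
\item[(R2)] Let $x$ be a codeword and $y_1,\dots,y_t,y'_1,\dots,y'_t$ plausible words. If $\sum_ih(y_i)=\sum_ih(y'_i)$ for every hash $h$, then as many $y_i$ as $y'_i$ are close to $x$.
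\item[(R3)] Among the checks, taken with their anchors, and the windows, only $O(nL^2)$ pairs share a bit.
\end{itemize}

For (R1), the anchors of a check miss a given nonzero codeword with probability at most $(1-\gamma)^L$. The failure probability is therefore at most
$$2^d\binom{2n}{d}(1-\gamma)^{Ld}\leq2^d(16e/400)^d\leq4^{-d}.$$

For (R2), fix $x$ and $2t$ plausible words for which the two counts differ, and consider one random hash. The probability that some close word differs from $x$ on the window is at most $2tLd/n=1/4$. The probability that some other word agrees with $x$ on the window is at most $2t(1-\gamma)^L\leq1/4$. Suppose neither happens. Then $\sum_ih(y_i)-\sum_ih(y'_i)$ is, modulo $\pi$, a polynomial in $\beta$ of degree below $2^L$. Its coefficient at the exponent read from $x$ is the difference of the two counts, which is nonzero modulo $\pi$ because $\pi>t$. So at most half of the residues are roots. One hash thus distinguishes the two sums with probability at least $1/4$. There are at most $2^{(2t+1)Ld}\leq2^{3n/8}$ tuples to consider, and $2^{3n/8}(3/4)^{2n}\leq1/4$.

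For (R3), the checks without their anchors overlap in $O(n)$ pairs. Each of the $O(n^2)$ pairs overlaps in a randomly chosen position with probability $O(L^2/n)$. Markov's inequality gives the claim.

\emph{Step 2: the graph.} Our variables are the $n$ bits and the outputs of all gates of the hash circuits. Our \emph{conditions} are the checks, and the statements that each gate is evaluated correctly. The solutions of this system correspond to the $2^d$ codewords. Checks already have anchors; the anchors of a gate are the bits in the window of its hash.

A \emph{view} is a condition together with one of its anchors. Its \emph{scope} consists of that anchor and the variables of the condition, and has size at most 17. Following \citet{Feige1996}, let $G$ have a vertex for every view and every assignment to its scope that satisfies its condition. Two vertices are adjacent if they disagree on a variable.

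An independent set assigns consistent values to some of the variables, and has at most one vertex in each view. It has one in every view exactly when it describes a solution. So the maximum independent sets correspond to the codewords. A check or a hash has $O(L^4)$ views, so by (R3) the graph has $O(nL^{10})=O(dtL^{11})$ vertices and edges.

\emph{Step 3: the functions.} Every $z\in W_G$ has two properties, since they are linear and hold for differences of solutions. The entries of $z$ in any one view sum to zero. And for a variable $\xi$, the sum of $z$ over those vertices of a view that set $\xi=1$ is the same for all views with $\xi$ in their scope. Call this sum $\Delta_\xi(z)$; it is linear in $z$.

Now let $z=\one_S-\one_{S'}\in T_G$. By the first property, each view either meets neither $S$ nor $S'$, or contains one vertex of each, in which case we call it \emph{active}. In an active view, $\Delta_\xi$ is the value that $S$ gives to $\xi$ minus the value that $S'$ gives to it. Since $S$ and $S'$ are disjoint, it follows that
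\begin{equation}\label{eq:active}
\text{a view is active if and only if $\Delta_\xi\neq0$ for some $\xi$ in its scope.}
\end{equation}
Define words $y=y(z)$ and $y'=y'(z)$ by taking the values that $S$ and $S'$ give to the bits, and setting unassigned bits to zero. They differ precisely on the set $B$ of bits with $\Delta_\xi\neq0$.

We first show that
\begin{equation}\label{eq:gates}
\Delta_\xi(z)=\xi(y)-\xi(y')\qquad\text{for every gate output }\xi,
\end{equation}
where $\xi(y)$ is the true value of the gate on input $y$. Consider a hash whose window meets $B$. By \eqref{eq:active} each of its gates has an active view. So $S$ and $S'$ both contain a complete and correct evaluation of its circuit, and \eqref{eq:gates} follows. If the window misses $B$, the right-hand side is zero. So is the left, by induction along the circuit: a view of the gate is either inactive, or its two vertices agree on the gate's inputs and hence on its output.

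Next, $y$ and $y'$ are plausible. If $B$ is empty then all $\Delta_\xi$ vanish, no view is active, and $y=y'=0$. Suppose it is not. A check that meets $B$ has an active view, so $y$ and $y'$ both satisfy it, and it meets $B$ in an even number of bits. Thus $B$ is the support of a nonzero codeword. By (R1) and \eqref{eq:active}, all but at most $d$ checks have an active view, and these checks are satisfied by $y$ and $y'$.

For the maximum independent set $I$ with codeword $x$, define
$$g_I(z)=[\,y(z)\text{ is close to }x\,]-[\,y'(z)\text{ is close to }x\,].$$
Suppose $z_1,\dots,z_t\in T_G$ sum to zero. Since $\Delta_\xi$ is linear, \eqref{eq:gates} applied to the output bits of a hash $h$ gives $\sum_ih(y(z_i))=\sum_ih(y'(z_i))$. By (R2), $\sum_ig_I(z_i)=0$. So $g_I$ is $t$-additive.

Property 2 holds because each of $y,y'$ is close to at most one codeword. For property 1, let $z=\one_I-\one_J$, where $J$ has codeword $x'\neq x$. Then $y$ agrees with $x$, and $y'$ with $x'$, on every check that has an active view. The other checks contain at most $16d\leq\gamma n$ bits. As $y$ and $y'$ are plausible, $y$ is close to $x$ and $y'$ is close to $x'$. Hence $y'$ is not close to $x$, and $g_I(z)=1$.
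\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:reduction} to the graph of Proposition~\ref{prop:graph}. This gives the claims about scores and exactness. For a maximum independent set $I$, define an order $\succeq_I$ by appending the following to the list of criteria. The first three items are applied to the restriction $b$ of a vector to the distinguished candidates.
\begin{enumerate}
\item The function $\sum_vb_v$.
\item Linear functions whose common kernel is $W_G$.
\item The function $g_I$.
\item The coordinate functions.
\end{enumerate}
A vector that is still tied when $g_I$ is reached has $b\in T_G$, by part 3 of Proposition~\ref{prop:reduction}. So this is a list of criteria, and $\succeq_I$ is a linear order satisfying $t$-cancellation. Its best acceptable committee is $X_I$. Indeed, every committee other than the $X_J$ with $J$ maximum loses to $X_I$ at item 1 or earlier. The remaining ones tie with it through item 2, and lose at item 3.

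Let $\succeq_0$ be the order obtained by omitting item 3. By property 2 of Proposition~\ref{prop:graph}, any one comparison is answered differently from $\succeq_0$ by at most two of the orders $\succeq_I$. Take an algorithm that makes at most $q$ comparisons, fix its random choices, and run it on $\succeq_0$, stopping it if it attempts more. For all but $2q$ sets $I$ its run on $\succeq_I$ is identical, and the output of that run is correct for at most one of them. Averaging over $I$ and the random choices, we need $(2q+1)/2^d\geq2/3$, so $q\geq2^{d-2}$.

The small instance has at most $dt\log^{c_1}t$ candidates, for some absolute constant $c_1$. Take $d=\lfloor m/(t\log^{c_1}t)\rfloor$, and pad to $m$ candidates with dummies, each excluded by an $\Interval(0,0,\cdot)$ constraint. Since $\log t>3/2$, a sufficiently large $c$ ensures that $d$ is large enough for Proposition~\ref{prop:graph} and that $d-2\geq m/(t\log^ct)$. The large instance is handled in the same way, with the extra factor $t^2$.
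\end{proof}

\section{Long cancellation and sampling}

It remains to show that the factor $t$ in the exponent is not an artefact of the construction. We use the sampling method of \citet{Kane2017}, as applied to optimisation by \citet{CohenAddad2025}. The only change is that the pigeonhole principle is restricted to short sums.

\begin{theorem}\label{thm:upper}
Let $3\leq t\leq m$. Any instance with $m$ candidates, and more generally any family of acceptable committees, can be solved for weak orders satisfying $t$-cancellation by a randomised algorithm making $O(m^3t^{4m/t})$ comparisons. The running time may be exponential.
\end{theorem}
\begin{proof}
Identify committees with their indicator vectors. Say that a list of committees \emph{eliminates} $Y$ if, for some $X$ on the list, $X-Y$ is a sum of at most $t-1$ differences $Z-Z'$, with $Z,Z'$ on the list and $Z\succeq Z'$. In that case $X\succeq Y$ by $t$-cancellation. Once a list is sorted, we can tell which committees it eliminates without further comparisons.

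Let $h=\lfloor(t-1)/2\rfloor\geq t/4$ and $N=\lceil ht^{m/h}\rceil+2$. We claim that in any list $X_1\succeq\dots\succeq X_N$, some entry is eliminated by the others. Put $z_i=X_i-X_{i+1}$. A sum of $h$ ternary vectors takes at most $(2h+1)^m\leq t^m$ values, while $\binom{N-1}{h}>t^m$. So two different sets of $h$ indices have the same sum. Removing common indices leaves disjoint nonempty sets $U,V$ of size at most $h$ with $\sum_{i\in U}z_i=\sum_{i\in V}z_i$. Name them so that the largest index $j$ lies in $U$. Then
$$X_1-X_{j+1}=\sum_{i\leq j}z_i=\sum_{i<j,\ i\notin U}z_i+\sum_{i\in V}z_i.$$
The first sum on the right splits into at most $h$ runs of consecutive indices, each of which telescopes. So $X_1-X_{j+1}$ is a sum of at most $2h$ differences $X_a-X_b$ with $a<b\leq j$, which proves the claim.

The algorithm keeps a pool, which initially holds all acceptable committees. In each round it draws $2N$ members of the pool independently and uniformly, sorts them, and removes from the pool everything they eliminate. It stops when the pool is empty or after $m+2$ rounds, and outputs the best committee it has drawn.

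By the claim, in a list of $2N+1$ committees fewer than $N$ entries fail to be eliminated by the others. By symmetry, a further random member of the pool is eliminated by the sample with probability at least $1/2$. So each round at least halves the expected size of the pool, and the pool ends up empty with probability at least $3/4$. In that case every acceptable committee is no better than one that was drawn, and the output is optimal. The number of comparisons is $O(mN\log N)=O(m^3t^{4m/t})$.
\end{proof}

\section{Conclusion}

We have shown that replacing scores by a responsive order can turn a minimum cut into a problem requiring exponentially many comparisons. Ties are not to blame, as the orders are linear, and for fixed $t$ the relaxation can be exact as well. Cancellation of length $t$ divides the worst-case exponent by roughly $t$, so a polynomial bound for all constraints needs cancellation of nearly linear length.

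For exact relaxations and growing $t$ our bounds leave a gap, between exponents of roughly $m/t^3$ and $m/t$. Our hard constraints were also built for the purpose, and it would be interesting to know whether the same separation occurs in a family studied for its own sake. A natural test case is electing an independent set in a perfect graph of conflicts between candidates, where the known polynomial algorithms for scores rely on convex optimisation.

\end{document}
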